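# Asymptotic Distribution of the Fixed Point Covariance Estimate from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the Fixed Point (FP), or Tyler, estimate of the covariance structure $\mathbf M$ of complex compound Gaussian noise. The dimension $m$ is fixed, the $N>m$ samples are independent, and the estimate is normalized by $\mathrm{Tr}(\mathbf M^{-1}\widehat{\mathbf M})=m$. Pascal, Forster, Ovarlez and Larzabal stated its Gaussian limit and the limits of its second order moments. We give a short proof of their whole theorem. By the Cauchy–Schwarz inequality, the error made in linearizing the FP equation is a positive semidefinite matrix. Its norm is therefore at most its trace, which is known exactly and is of second order. This gives one deterministic inequality, from which consistency, asymptotic normality and convergence of the second order moments all follow. The proof needs no Taylor expansion, no convexity and no uniform law of large numbers.

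**Index Terms**

SIRV, Fixed Point estimate, Tyler's estimator, consistency, asymptotic distribution, second order moments.

## I. INTRODUCTION

Radar clutter and other impulsive disturbances are poorly described by Gaussian laws. A common alternative is a Gaussian vector with random power, called a *Spherically Invariant Random Vector* (SIRV) [2]. Adaptive processing then calls for a covariance estimate that is insensitive to this power. The Fixed Point (FP) estimate has that property. It was introduced in statistics by Tyler [3] and derived for radar detection in [4], [5].

The performance of the FP estimate for complex data was analyzed by Pascal, Forster, Ovarlez and Larzabal [1]. Their main result, Theorem V.4, gives its Gaussian limit and the limits of its second order moments. They first obtain consistency from a general theorem on estimating equations and a closed form for the bias of the normalized sample covariance matrix. They then expand the FP equation to first order. The neglected terms are not bounded there, although convergence of moments requires some control of them.

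Several other routes are known. For real data, Tyler [3] proved strong consistency and asymptotic normality, and Dümbgen [6] obtained a linear expansion that is uniform in the dimension. The self-contained treatment of Dümbgen, Pauly and Schweizer [7] establishes convexity, coercivity and second order smoothness of the likelihood criterion, and then continuity and differentiability of its minimizer. Finite sample bounds come from the Hessian of this criterion in [8], and from operator scaling in [9], [10]. The closest in spirit to the present work is that of Franks and Moitra [9], who control the error through the empirical second and fourth moments of the whitened directions, using geodesic strong convexity. These approaches first localize the estimate near the true matrix, or establish a curvature bound on a neighborhood of it.

The contribution of this paper is a proof that needs neither step. The linearization error has a sign and an explicit trace, *however far the estimate is from the true matrix*. The theorem itself, and the idea of comparing the FP estimate with a "theoretical" FP estimate, are those of [1]. The inequality $(\mathbf u^H\mathbf T\mathbf u)(\mathbf u^H\mathbf T^{-1}\mathbf u)\ge\|\mathbf u\|^4$ on which we rely is classical. To our knowledge, its use in Proposition III.1 is new. The only limit theorems we use are the law of large numbers, the central limit theorem and Slutsky's lemma.

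Section II sets up the model and Section III proves the inequality. Section IV deduces consistency, and Section V the main theorem. Appendix A recalls why the estimate is well defined.

## II. PROBLEM FORMULATION

We write $^H$ for the conjugate transpose and $^\top$ for the transpose. The operator $\mathrm{vec}$ stacks the columns of a matrix. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We set $\mathbf e=\mathrm{vec}(\mathbf I_m)$, so that $\mathbf e^\top\mathrm{vec}(\mathbf X)=\mathrm{Tr}(\mathbf X)$.

### A. Statistical Framework

Fix $m\ge2$ and a Hermitian positive definite $m\times m$ matrix $\mathbf M$. The data are

$$\mathbf c_k=\sqrt{\tau_k}\,\mathbf x_k,\qquad k=1,\dots,N,\qquad N>m,$$

where the $\mathbf x_k$ are independent $\mathcal{CN}(\mathbf 0,\mathbf M)$ vectors and the textures $\tau_k$ are positive. Nothing else is assumed about the textures. The whitened directions

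$$\mathbf u_k=\frac{\mathbf M^{-1/2}\mathbf c_k}{\|\mathbf M^{-1/2}\mathbf c_k\|}$$

do not depend on the textures. They are independent and uniform on the unit sphere of $\mathbb C^m$. Put $\mathbf v_k=\mathrm{vec}(\mathbf u_k\mathbf u_k^H)$, so that $\mathbf v_k^H\mathrm{vec}(\mathbf X)=\mathbf u_k^H\mathbf X\mathbf u_k$. The following standard moments will be needed.

**Lemma II.1 (Moments on the sphere)**

$$m\,E[\mathbf v_k\mathbf v_k^H]=\mathbf K:=\frac{\mathbf I+\mathbf e\mathbf e^\top}{m+1},\qquad m\,E[\mathbf v_k]=\mathbf e .\tag{1}$$

*Proof:* Let $\mathbf y\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and $\mathbf w=\mathrm{vec}(\mathbf y\mathbf y^H)$. The Gaussian moments

$$E[y_a\bar y_b\bar y_cy_d]=1_{a=b}1_{c=d}+1_{a=c}1_{b=d}$$

give $E[\mathbf w\mathbf w^H]=\mathbf e\mathbf e^\top+\mathbf I$. The norm of $\mathbf y$ is independent of its direction, and $E\|\mathbf y\|^4=m(m+1)$. This proves the first identity. Multiplying it on the right by $\mathbf e$ gives the second, since $\mathbf v_k^H\mathbf e=1$ and $\mathbf K\mathbf e=\mathbf e$. ∎

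### B. The Two Estimates

As in [1], the FP estimate is the positive definite solution of

$$\widehat{\mathbf M}_{FP}=\frac mN\sum_{k=1}^N\frac{\mathbf c_k\mathbf c_k^H}{\mathbf c_k^H\widehat{\mathbf M}_{FP}^{-1}\mathbf c_k},\qquad \mathrm{Tr}(\mathbf M^{-1}\widehat{\mathbf M}_{FP})=m .\tag{2}$$

Almost surely, this solution exists and is unique (see [11] or Appendix A). The Theoretical Fixed Point (TFP) estimate $\widehat{\mathbf M}_{TFP}$ is the same sum with $\mathbf M^{-1}$ in place of $\widehat{\mathbf M}_{FP}^{-1}$. For either estimate, the error is measured by

$$\boldsymbol\Delta=\mathbf M^{-1/2}\widehat{\mathbf M}\mathbf M^{-1/2}-\mathbf I,\qquad\boldsymbol\delta=\mathrm{vec}(\boldsymbol\Delta).$$

In terms of $\mathbf T=\mathbf I+\boldsymbol\Delta_{FP}$, Eq. (2) reads

$$\mathbf T=\frac mN\sum_{k=1}^N\frac{\mathbf u_k\mathbf u_k^H}{\mathbf u_k^H\mathbf T^{-1}\mathbf u_k},\qquad\mathrm{Tr}(\mathbf T)=m,\tag{3}$$

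whereas

$$\boldsymbol\delta_{TFP}=\frac1N\sum_{k=1}^N(m\mathbf v_k-\mathbf e).\tag{4}$$

Both $\boldsymbol\Delta_{FP}$ and $\boldsymbol\Delta_{TFP}$ have zero trace. Since $\mathbf T$ is positive definite with trace $m$, we also have $\|\boldsymbol\delta_{FP}\|^2=\mathrm{Tr}(\mathbf T^2)-m\le m^2$, that is,

$$\|\boldsymbol\delta_{FP}\|\le m.\tag{5}$$

## III. ERROR ANALYSIS

Define

$$\widehat{\mathbf K}=\frac mN\sum_{k=1}^N\mathbf v_k\mathbf v_k^H,\qquad \varepsilon_N=\|\boldsymbol\delta_{TFP}\|+\|\widehat{\mathbf K}-\mathbf K\|.$$

By Lemma II.1, $\boldsymbol\delta_{TFP}$ and $\widehat{\mathbf K}-\mathbf K$ are averages of bounded, centered, i.i.d. terms. The next statement, however, involves no probability.

**Proposition III.1 (Comparison of the FP and TFP estimates)**

*For any unit vectors $\mathbf u_1,\dots,\mathbf u_N$ and any positive definite solution $\mathbf T$ of (3),*

$$\Big\|\frac m{m+1}\,\boldsymbol\delta_{FP}-\boldsymbol\delta_{TFP}\Big\|\le\varepsilon_N\,\|\boldsymbol\delta_{FP}\|.\tag{6}$$

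*Consequently,*

$$\|\boldsymbol\delta_{FP}\|\le\frac{(m+1)^2}{m}\,\varepsilon_N,\qquad \Big\|\boldsymbol\delta_{FP}-\frac{m+1}m\,\boldsymbol\delta_{TFP}\Big\|\le\frac{(m+1)^3}{m^2}\,\varepsilon_N^2.\tag{7}$$

*Proof:* By (3),

$$\mathbf R:=\frac mN\sum_{k=1}^N(\mathbf u_k^H\mathbf T\mathbf u_k)\,\mathbf u_k\mathbf u_k^H-\mathbf T=\frac mN\sum_{k=1}^N\Big(\mathbf u_k^H\mathbf T\mathbf u_k-\frac1{\mathbf u_k^H\mathbf T^{-1}\mathbf u_k}\Big)\mathbf u_k\mathbf u_k^H.\tag{8}$$

Each coefficient on the right is nonnegative, by the Cauchy–Schwarz inequality for $\mathbf T^{1/2}\mathbf u_k$ and $\mathbf T^{-1/2}\mathbf u_k$. Thus $\mathbf R$ is positive semidefinite, and its norm is at most its trace. Taking the trace in the definition of $\mathbf R$, and using $\mathrm{Tr}(\boldsymbol\Delta_{TFP})=0$, gives

$$\|\mathbf R\|\le\mathrm{Tr}(\mathbf R)=\mathrm{Tr}(\boldsymbol\Delta_{TFP}\mathbf T)=\mathrm{Tr}(\boldsymbol\Delta_{TFP}\boldsymbol\Delta_{FP})\le\|\boldsymbol\delta_{TFP}\|\,\|\boldsymbol\delta_{FP}\|.\tag{9}$$

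The same definition reads $\mathrm{vec}(\mathbf R)=(\widehat{\mathbf K}-\mathbf I)(\mathbf e+\boldsymbol\delta_{FP})$. Here $(\widehat{\mathbf K}-\mathbf I)\mathbf e=\boldsymbol\delta_{TFP}$ by (4), and $\mathbf K\boldsymbol\delta_{FP}=\boldsymbol\delta_{FP}/(m+1)$ because $\mathbf e^\top\boldsymbol\delta_{FP}=0$. Hence

$$\frac m{m+1}\,\boldsymbol\delta_{FP}-\boldsymbol\delta_{TFP}=(\widehat{\mathbf K}-\mathbf K)\,\boldsymbol\delta_{FP}-\mathrm{vec}(\mathbf R),$$

and (6) follows from (9).

By (6) and (5),

$$\frac m{m+1}\|\boldsymbol\delta_{FP}\|\le\|\boldsymbol\delta_{TFP}\|+m\,\varepsilon_N\le(m+1)\,\varepsilon_N.$$

This is the first bound in (7). Inserting it into the right side of (6) gives the second. ∎

## IV. CONSISTENCY AND BIAS

This section recovers the two other results of [1] on the FP estimate, with almost sure convergence in the first. They are not used in Section V.

**Theorem IV.1 (Consistency and unbiasedness of $\widehat{\mathbf M}_{FP}$)**

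*In the model of Section II, $\widehat{\mathbf M}_{FP}\to\mathbf M$ almost surely as $N\to\infty$, and $E[\widehat{\mathbf M}_{FP}]=\mathbf M$ for every $N>m$.*

*Proof:* The strong law of large numbers gives $\varepsilon_N\to0$ almost surely, so $\boldsymbol\delta_{FP}\to\mathbf 0$ by (7).

For the bias we repeat the symmetry argument of [1]. If $\mathbf U$ is unitary, replacing each $\mathbf u_k$ by $\mathbf U\mathbf u_k$ preserves the law of the sample and turns $\mathbf T$ into $\mathbf U\mathbf T\mathbf U^H$. So $E[\mathbf T]$, which exists by (5), commutes with every unitary matrix. It is therefore a multiple of $\mathbf I$, and its trace is $m$. ∎

## V. ASYMPTOTIC DISTRIBUTION

### A. Notations

Let $\mathbf P$ be the symmetric permutation matrix such that $\mathbf P\,\mathrm{vec}(\mathbf X)=\mathrm{vec}(\mathbf X^\top)$. Following [1], set

$$\mathbf C_1=\frac m{m+1}\Big(\mathbf P-\frac1m\mathbf e\mathbf e^\top\Big),\qquad\mathbf C_2=\frac m{m+1}\Big(\mathbf I-\frac1m\mathbf e\mathbf e^\top\Big).$$

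The vec of a Hermitian matrix satisfies $\boldsymbol\delta^\top=\boldsymbol\delta^H\mathbf P$. Also $\mathbf C_1=\mathbf C_2\mathbf P$, since $\mathbf P\mathbf e=\mathbf e$.

### B. Results

The following is Theorem V.4 of [1], with its limiting covariance matrix written out.

**Theorem V.1 (Asymptotic distribution of $\widehat{\mathbf M}_{FP}$)**

*In the model of Section II, with $m$ fixed and $N\to\infty$:*

1. $\sqrt N\begin{pmatrix}\mathrm{Re}\,\boldsymbol\delta_{FP}\\ \mathrm{Im}\,\boldsymbol\delta_{FP}\end{pmatrix}$ *converges in distribution to* $\mathcal N(\mathbf 0,\mathbf C_{FP})$, *where*
$$\mathbf C_{FP}=\frac12\Big(\frac{m+1}m\Big)^2\begin{pmatrix}\mathbf C_2+\mathbf C_1&\mathbf 0\\ \mathbf 0&\mathbf C_2-\mathbf C_1\end{pmatrix};$$
2. $N\,E[\boldsymbol\delta_{FP}\boldsymbol\delta_{FP}^\top]\to\big(\frac{m+1}m\big)^2\mathbf C_1$;
3. $N\,E[\boldsymbol\delta_{FP}\boldsymbol\delta_{FP}^H]\to\big(\frac{m+1}m\big)^2\mathbf C_2$.

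*Proof:* Write $\sqrt N\boldsymbol\delta_{FP}=\mathbf a_N+\mathbf r_N$, where $\mathbf a_N=\frac{m+1}m\sqrt N\,\boldsymbol\delta_{TFP}$.

*Leading term.* By (1), the i.i.d. terms of (4) are centered, with covariance $m\mathbf K-\mathbf e\mathbf e^\top=\mathbf C_2$. Therefore, for every $N$,

$$E[\mathbf a_N\mathbf a_N^H]=\Big(\frac{m+1}m\Big)^2\mathbf C_2,\qquad E[\mathbf a_N\mathbf a_N^\top]=E[\mathbf a_N\mathbf a_N^H]\,\mathbf P=\Big(\frac{m+1}m\Big)^2\mathbf C_1.\tag{10}$$

Both matrices are real, so $(\mathrm{Re}\,\mathbf a_N,\mathrm{Im}\,\mathbf a_N)$ has covariance $\mathbf C_{FP}$. By the central limit theorem, it converges in distribution to $\mathcal N(\mathbf 0,\mathbf C_{FP})$.

*Remainder.* Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$ be independent centered vectors of norm at most $b$. In the expansion of $E\|\sum_k\boldsymbol\xi_k\|^4$, every term in which some index occurs only once vanishes. At most $3N^2$ terms remain, each bounded by $b^4$. Applying this to $\boldsymbol\delta_{TFP}$ and to $\widehat{\mathbf K}-\mathbf K$ gives $E[\varepsilon_N^4]=O(N^{-2})$. Then, by (7),

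$$E\|\mathbf r_N\|^2\le\frac{(m+1)^6}{m^4}\,N\,E[\varepsilon_N^4]=O(N^{-1}).\tag{11}$$

Point 1 now follows from Slutsky's lemma. The matrices in points 2 and 3 differ from those in (10) by at most

$$2\big(E\|\mathbf a_N\|^2\,E\|\mathbf r_N\|^2\big)^{1/2}+E\|\mathbf r_N\|^2=O(N^{-1/2})$$

in norm, which proves these two points. ∎

### C. Synthesis

- The proof gives slightly more than the theorem. By (11), $\boldsymbol\delta_{FP}$ equals $\frac{m+1}m\boldsymbol\delta_{TFP}$ up to an error of order $1/N$ in root mean square. Points 2 and 3 hold with an error $O(N^{-1/2})$. The constants depend on $m$ only.

- Bound (6) holds for every sample for which the estimate exists. This is why consistency need not be proved first, and why no exceptional event has to be treated when taking expectations.

- The shortness of the proof does not come from the uniform law. Suppose only that the unit vectors $\mathbf u_k$ are i.i.d., that their law gives no mass to proper subspaces, and that $m\,E[\mathbf u_k\mathbf u_k^H]=\mathbf I$. With $\mathbf K=m\,E[\mathbf v_k\mathbf v_k^H]$, the same lines give
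$$\|(\mathbf I-\mathbf K)\boldsymbol\delta_{FP}-\boldsymbol\delta_{TFP}\|\le\varepsilon_N\|\boldsymbol\delta_{FP}\|.$$
The operator $\mathbf I-\mathbf K$ preserves the space of traceless Hermitian matrices. It is invertible there, because for $\mathbf X\ne\mathbf 0$ in this space
$$\mathrm{vec}(\mathbf X)^H(\mathbf I-\mathbf K)\,\mathrm{vec}(\mathbf X)=m\,E\big[\|\mathbf X\mathbf u_k\|^2-(\mathbf u_k^H\mathbf X\mathbf u_k)^2\big]>0 .$$
So (11) still holds, with another constant, when $\mathbf a_N=\sqrt N(\mathbf I-\mathbf K)^{-1}\boldsymbol\delta_{TFP}$.

## VI. CONCLUSION

The Gaussian limit of the FP estimate and the convergence of its second order moments have been derived from one observation: the matrix $\mathbf R$ in (8) is positive semidefinite and has trace $\mathrm{Tr}(\boldsymbol\Delta_{TFP}\boldsymbol\Delta_{FP})$. The analysis is meant for fixed dimension. The constants in (7) are crude, and for growing $m$ they do not compete with the bounds of [6], [9], [10].

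## APPENDIX A
## EXISTENCE AND UNIQUENESS OF $\widehat{\mathbf M}_{FP}$

These facts are known [3], [11], [12], and in [1] they are part of the definition of the estimate. We include a proof so that nothing has to be taken from elsewhere. The existence part follows the usual likelihood approach [12].

Almost surely, any $m$ of the vectors $\mathbf u_1,\dots,\mathbf u_N$ are linearly independent. Fix such a sample.

*Existence.* For positive definite $\mathbf A$, put $q_k=\mathbf u_k^H\mathbf A\mathbf u_k$ and

$$F(\mathbf A)=\frac mN\sum_{k=1}^N\log q_k-\log\det\mathbf A .$$

This function is scale invariant, so we may restrict it to $\mathrm{Tr}(\mathbf A)=1$. For a set $J$ of $m$ indices, let $\mathbf U_J$ have the columns $\mathbf u_k$, $k\in J$. Choose $c>0$ smaller than every eigenvalue of every $\mathbf U_J\mathbf U_J^H$. Then

$$\sum_{k\in J}q_k=\mathrm{Tr}(\mathbf A\mathbf U_J\mathbf U_J^H)\ge c,\qquad\prod_{k\in J}q_k\ge\det(\mathbf U_J^H\mathbf A\mathbf U_J)\ge c^m\det\mathbf A,$$

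where the product is bounded by Hadamard's inequality.

Let $J$ index the $m$ smallest $q_k$. Every other $q_k$ is then at least $c/m$. Thus, for a constant $c'$ depending only on the sample,

$$F(\mathbf A)\ge c'-\Big(1-\frac mN\Big)\log\det\mathbf A.$$

Since $N>m$, the right side tends to $+\infty$ as $\det\mathbf A\to0$. So $F$ attains its minimum at a positive definite $\mathbf A$. Its gradient vanishes there, which gives $\mathbf A^{-1}=\frac mN\sum_k\mathbf u_k\mathbf u_k^H/q_k$. The multiple of $\mathbf A^{-1}$ with trace $m$ solves (3).

*Uniqueness.* Let $\mathbf T_1$ and $\mathbf T_2$ solve (3). Replace each $\mathbf u_k$ by the unit vector along $\mathbf T_1^{-1/2}\mathbf u_k$. For the new sample, (3) is solved both by $\mathbf I$ and by the multiple $\mathbf T$ of $\mathbf T_1^{-1/2}\mathbf T_2\mathbf T_1^{-1/2}$ with trace $m$.

Since $\mathbf I$ is a solution, $\boldsymbol\Delta_{TFP}=\mathbf 0$ for this sample, and (9) gives $\mathrm{Tr}(\mathbf R)=0$. Every coefficient in (8) therefore vanishes. By the equality case of Cauchy–Schwarz, every $\mathbf u_k$ is an eigenvector of $\mathbf T$. All coordinates of $\mathbf u_{m+1}$ in the basis $\mathbf u_1,\dots,\mathbf u_m$ are nonzero, so the eigenvalues of $\mathbf T$ coincide. Hence $\mathbf T=\mathbf I$, and $\mathbf T_1=\mathbf T_2$ because their traces agree.

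Finally, on the samples considered, the map from the sample to the solution has a $\sigma$-compact graph. It is therefore Borel measurable. ∎
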